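\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\textbf{Forecast Accuracy Tests with the Extremal Consistent Loss Functions When the Models Are Estimated and Possibly Nested}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ranking of two quantile or expectile forecasts may change with the consistent loss function used to compare them. Yen and Yen (2021) test all these losses at once by maximizing the average difference of extremal losses. Their theory requires stationary forecasts, and it is informative only if the Gaussian limit is non-degenerate. Both requirements fail for nested models estimated on growing windows. In this paper we extend the theory to forecasts estimated on recursive, rolling or fixed windows, whatever the distance between the models. We approximate the centered statistic, on its own scale and with polynomially small error, by the supremum of a Gaussian process with random covariance. We then show that the re-centered stationary bootstrap needs neither re-estimation nor correction: it gives asymptotically exact simultaneous bounds for the risk differences of the issued forecasts. For correctly specified nested regressions, where the earlier limit is zero, the statistic has order $n^{-1/4}(\log n)^{1/2}$ and an explicit limit law. The bootstrap test then has exact asymptotic size, although the Diebold--Mariano statistic is known to have a non-normal limit for such models.
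\end{abstract}

\section{Introduction}

A competing forecast is usually judged against a benchmark by its expected loss. For a quantile or an expectile, infinitely many loss functions are consistent for the target, and they need not agree on which forecast is better (Patton, 2020). Ehm et al.\ (2016) represent these losses as mixtures of a one-parameter family of extremal losses. Yen and Yen (2021) use the largest average difference of extremal losses as a test statistic. Their Theorem 1 gives its null limit as the supremum of a Gaussian process. Their Theorem 2 justifies the re-centered bootstrap of Linton et al.\ (2005).

Two restrictions limit these theorems. First, the forecasts must be stationary and mixing, which excludes models estimated on a window that grows with the sample. Second, the limit must be non-degenerate. If the competitor adds useless predictors to the benchmark, the two population forecasts coincide and the Gaussian process is zero. This is a common null hypothesis in applications, and it causes real difficulties for a single smooth loss. The statistic of Diebold and Mariano (1995) then has a non-normal limit under recursive or rolling estimation (Clark and McCracken, 2001; McCracken, 2007).

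In this paper we remove both restrictions. Let $n$ be the number of forecasts evaluated. Theorem \ref{t1} approximates the centered statistic on a scale that ranges from $1$ for distinct models to $n^{-1/4}$ for nested ones. The approximation is uniform over this range and does not require correct specification. Theorem \ref{t2} shows that the unchanged bootstrap is asymptotically exact on the same range, provided that the variance is not polynomially smaller than the square of this scale. Theorem \ref{t3} gives the limit law for correctly specified nested regressions and shows that the test has exact asymptotic size there. These theorems require faster mixing and more moments than Yen and Yen assume. Proposition \ref{p1} shows that on their scale, estimated forecasts can be allowed under their mixing rate and moment order.

The main difficulty is that, for nested models, the covariance of the loss differences stays random in the limit and is generated by the observations under evaluation. Martingale approximations in high dimensions, such as that of Belloni and Oliveira (2018), need a conditional covariance close to a non-random matrix. Koike (2019) obtains mixed normal approximations, but for Skorohod integrals. We reveal the estimates block by block, after random rounding, and show that this information hardly changes the first two moments of any extremal loss difference. Weakening a data-dependent choice by adding noise is an idea from adaptive data analysis (Dwork et al., 2015). We also use the deletion of neighboring observations from Bolthausen (1982) and the smoothing of maxima from Chernozhukov et al.\ (2013). The rate and the form of the limit in Theorem \ref{t3} resemble those found by Kiefer (1970) for the remainder in the Bahadur representation.

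West (1996) and McCracken (2000) treat estimation error for one loss and non-nested models. Jin et al.\ (2017) and Barendse and Patton (2022) compare forecasts over families of losses, and Pohle et al.\ (2026) give simultaneous bands for finitely many scores. These works rest on Gaussian limits at the usual $\sqrt n$ rate. The same rate is used in the general empirical process theorem of Dedecker et al.\ (2026), whose limit vanishes for coinciding forecasts. Pitarakis (2020) handles nested models under squared error by changing the statistic. Ehm and Kr\"uger (2018) dispense with stationarity in a sign randomization test of conditional dominance, but assume a non-random limiting covariance with positive variances. We know of no earlier limit law or bootstrap theorem for the supremum of extremal loss differences with nested models.

Section 2 describes the losses and the forecasts. Section 3 gives the statistic, its approximation and the bootstrap result. Section 4 applies them to regression forecasts, and Section 5 concludes. All proofs are in the Appendix.

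\section{Consistent loss functions and estimated forecasts}

\subsection{The extremal losses}

Fix a level $\alpha\in(0,1)$. Put $V(\theta,y)=1\{y\le\theta\}-\alpha$ for the $\alpha$-quantile and $V(\theta,y)=|1\{y\le\theta\}-\alpha|(\theta-y)$ for the $\alpha$-expectile. In both cases the extremal loss of a forecast $x$ can be written as
\[
L_\theta(x,y)=\big(1\{\theta<x\}-1\{\theta<y\}\big)V(\theta,y),\qquad\theta\in\R .
\]
Under mild regularity conditions, every consistent loss is an integral of $L_\theta$ against a non-negative measure (Ehm et al., 2016). A forecast that is weakly better for every $\theta$ is therefore weakly better under all these losses.

\subsection{Forecasts from estimated models}

Let $W_t=(Z_t,Y_t)$, $t\in\mathbb Z$, where $Y_t$ is the outcome of round $t$ and $Z_t$ contains its predictors. In rounds $t=1,\dots,n$ we observe $K$ forecasts
\[
X_{kt}=x_k(Z_t,\hat\beta_t),\qquad k=1,\dots,K .
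\]
The vector $\hat\beta_t\in\R^d$ stacks the estimates of all models. It is a function of $(W_u)_{u<t}$, and its population value is $\beta_0$. The numbers $K$ and $d$ are fixed. The law of the data, the functions $x_k$ and the vector $\beta_0$ may depend on $n$, so the models may approach each other at any speed. The stationary forecasts of Yen and Yen are the case in which $X_{kt}$ is a coordinate of $Z_t$ and $d=0$.

\section{Forecast accuracy tests with estimated forecasts}

\subsection{The statistic and its target}

Let $\mathcal I=\mathcal P\times\Theta$, where $\mathcal P$ is a non-empty set of ordered pairs of forecasts and $\emptyset\ne\Theta\subseteq\R$. For $j=(k,l,\theta)\in\mathcal I$ define
\begin{align*}
f_j(W,\beta)&=L_\theta(x_k(Z,\beta),Y)-L_\theta(x_l(Z,\beta),Y)\\
&=\big(1\{\theta<x_k(Z,\beta)\}-1\{\theta<x_l(Z,\beta)\}\big)V(\theta,Y).
\end{align*}
Write $D_j(\beta)=Ef_j(W_0,\beta)$ and $\hat f_{tj}=f_j(W_t,\hat\beta_t)$. The statistic of Yen and Yen is
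\[
\hat S=\sup_{j\in\mathcal I}\sqrt n\,\hat D_j,\qquad \hat D_j=\frac1n\sum_{t=1}^n\hat f_{tj}.
\]
We take as target the average risk difference of the rules that were actually used:
\[
\bar D_j=\frac1n\sum_{t=1}^nD_j(\hat\beta_t),\qquad v_j=\sqrt n\,(\hat D_j-\bar D_j).
\]
The null hypothesis is $\sup_j\bar D_j\le0$. Without estimated parameters it is the null of Yen and Yen. In general the target is random, as in Ehm and Kr\"uger (2018) and in the analysis of cross-validation by Bayle et al.\ (2020). Section 4.2 treats the population null for nested models.

\subsection{Properties of the statistic}

The difference $f_j$ vanishes unless $\theta$ separates the two forecasts. We therefore measure the distance between the models by
\[
\delta=n^{-1/2}+\sup_{(k,l,\theta)\in\mathcal I}P\big(1\{\theta<x_k(Z_0,\beta_0)\}\ne1\{\theta<x_l(Z_0,\beta_0)\}\big).
\]
The first term accounts for disagreement caused by estimation. The relevant covariance is
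\[
\bar\Gamma=\frac1n\sum_{t=1}^n\Gamma(\hat\beta_t),\qquad
\Gamma_{jj'}(\beta)=\sum_{m\in\mathbb Z}\Cov\big(f_j(W_0,\beta),f_{j'}(W_m,\beta)\big).
\]
Given the data, let $g$ be a separable centered Gaussian process on $\mathcal I$ with covariance $\bar\Gamma$.

The following heuristic explains why $g$ approximates $v$. If $\delta$ is much larger than $n^{-1/2}$, then $\bar\Gamma/\delta$ is nearly non-random. If $\delta$ is small, each $v_j$ involves only a small fraction of the rounds, and these have little influence on the estimates. The two ranges overlap. For a smooth loss the second mechanism is absent, because every round contributes to the loss difference.

The constants in the following assumptions do not depend on $n$.

\begin{assumption}\label{a1}
The sequence $(W_t)$ is strictly stationary. Its strong mixing coefficients satisfy $\alpha_W(m)\le C_pm^{-p}$ for all $m\ge1$ and $p>0$.
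\end{assumption}

\begin{assumption}\label{a2}
For all $k,z,\beta,\beta'$,
\begin{equation}\label{lip}
|x_k(z,\beta)-x_k(z,\beta')|\le G(z)|\beta-\beta'| .
\end{equation}
The variables $G(Z_0)$, $x_k(Z_0,\beta_0)$ and, for expectiles, $Y_0$ have $p$th absolute moments at most $C_p$ for every $p$. The variables $Y_0$ and $x_k(Z_0,\beta)$, $|\beta-\beta_0|\le1/C$, have densities bounded by $C$.
\end{assumption}

\begin{assumption}\label{a3}
There are non-random integer intervals $J_t\subset[-Cn,t-1]$ with $|J_t|\ge n/C$, whose endpoints move by at most one per round. There are $c_0\in(0,1/4)$ and a function $\psi$ with $E\psi(W_0)=0$ and $E|\psi(W_0)|^p\le C_p$ for every $p$, such that with probability at least $1-Cn^{-c_0}$,
\begin{equation}\label{est}
\max_{1\le t\le n}\Big|\hat\beta_t-\beta_0-\frac1{|J_t|}\sum_{u\in J_t}\psi(W_u)\Big|\le n^{-1/2-c_0},\qquad
\max_{2\le t\le n}|\hat\beta_t-\hat\beta_{t-1}|\le n^{-3/4-c_0}.
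\end{equation}
\end{assumption}

Assumption \ref{a1} concerns the data and not the forecasts. It holds under geometric mixing. The density condition is the counterpart of Assumption 3 of Yen and Yen. Our Assumption \ref{a3} covers recursive, rolling and fixed windows of length proportional to $n$. Section 4.1 verifies it for quantile and expectile regression.

Write $d_L(A,B)$ for the L\'evy distance between the laws of two real random variables. It is the infimum of the $\epsilon$ such that $P(A\le z-\epsilon)-\epsilon\le P(B\le z)\le P(A\le z+\epsilon)+\epsilon$ for all $z$.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} to \ref{a3} there are $c,C>0$ such that, for every bounded non-random function $\mu$ on $\mathcal I$ that is continuous in $\theta$,
\[
d_L\Big(\delta^{-1/2}\sup_{j\in\mathcal I}(v_j+\mu_j),\ \delta^{-1/2}\sup_{j\in\mathcal I}(g_j+\mu_j)\Big)\le Cn^{-c}.
\]
The constants depend only on $K$, $d$ and the constants in the assumptions.
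\end{theorem}

To recover the earlier limit, take a fixed law, $d=0$ and $\mu=\sqrt nD$. Under the null, $\sup_j(g_j+\sqrt nD_j)$ decreases to $\lim_{\epsilon\downarrow0}\sup\{g_j:D_j\ge-\epsilon\}$. For compact $\Theta$ this is the supremum of $g$ over $\{j:D_j=0\}$, or $-\infty$ if that set is empty, as in Theorem 1 of Yen and Yen. The factor $\delta^{-1/2}$ keeps Theorem \ref{t1} informative when this limit collapses.

If that factor is not needed, weaker conditions suffice. Let $v^0$ be the process $v$ computed with $\hat\beta_t\equiv\beta_0$.

\begin{proposition}\label{p1}
Let the law and the models be fixed, let $(W_t)$ be strictly stationary, and let \eqref{lip} hold. Assume the following.
\begin{enumerate}
\item[(i)] $G(Z_0)$ and $Y_0-x_k(Z_0,\beta_0)$ are in $L^s$, and $\alpha_W(m)=O(m^{-a})$, where $s>2$ and $a>(2s-1)/(s-2)$.
\item[(ii)] $E\big[|V(\theta,Y_0)|\,1\{|x_k(Z_0,\beta)-\theta|<rG(Z_0)\}\big]\le Cr$ for all $k$ and $\theta$, all small $r$ and all $\beta$ near $\beta_0$.
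\item[(iii)] The process $\sqrt n(\hat\beta_{\lceil nu\rceil}-\beta_0)$, $0<u\le1$, converges weakly in the supremum norm to a process with uniformly continuous paths.
\end{enumerate}
Then $\sup_j|v_j-v_j^0|\to0$ in probability.
\end{proposition}

Thus $v$ inherits the Gaussian limit of the stationary process $v^0$. The mixing rate in Assumption 1 of Yen and Yen gives $\alpha_W(m)=O(m^{-a})$ for some $a>2s/(s-2)$, which suffices for (i). Conditions (ii) and (iii) are void when nothing is estimated.

\subsection{The bootstrap distribution of the statistic}

We use the stationary bootstrap of Politis and Romano (1994). Segments with independent geometric lengths of mean $\ell$ start at independent uniform points of the circle $\{1,\dots,n\}$. They are joined and cut off after $n$ indices $t_1^*,\dots,t_n^*$. Put
\[
v_j^*=n^{-1/2}\sum_{u=1}^n(\hat f_{t^*_uj}-\hat D_j).
\]
No model is re-estimated. Let $\hat c$ be the $(1-\gamma)$-quantile of $\sup_jv_j^*$ given the data. The test rejects when $\hat S>\hat c$.

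\begin{theorem}\label{t2}
Let Assumptions \ref{a1} to \ref{a3} hold, let $0<\gamma<1/2$, and let $n^{c_0}\le\ell\le n^{1/2-c_0}$. There are $c,C>0$ such that, with $R_n=Cn^{-c}+P(\sup_j\bar\Gamma_{jj}<n^{-c}\delta)$,
\begin{equation}\label{cover}
\Big|P\big(\bar D_j\ge\hat D_j-\hat c/\sqrt n\ \text{ for all }j\in\mathcal I\big)-(1-\gamma)\Big|\le R_n .
\end{equation}
Moreover:
\begin{enumerate}
\item $P(\hat S>\hat c,\ \sup_j\bar D_j\le0)\le\gamma+R_n$.
\item For every $\kappa>0$, $P\big(\hat S\le\hat c,\ \sup_j\bar D_j\ge n^{\kappa}\sqrt{\delta/n}\big)\to0$.
\end{enumerate}
\end{theorem}

The usual choice $\ell\asymp n^{1/3}$ is allowed, since $c_0$ may be decreased. The second term of $R_n$ compares the variance with $\delta$, and it involves only the loss with the largest variance. It tends to zero for a fixed law with $\Gamma_{jj}(\beta_0)>0$ for some $j$. It also tends to zero in the nested case below, where $\Gamma(\beta_0)=0$. The user need not know which case applies.

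\section{Applications to regression forecasts}

\subsection{Quantile and expectile regressions}

The next result concerns one regression. It applies to several by stacking their estimates.

\begin{proposition}\label{p2}
Let Assumption \ref{a1} hold and let the windows $J_t$ be as in Assumption \ref{a3}. Let $\hat\beta_t$ minimize over $J_t$ the tick loss or the asymmetric squared loss of the forecast $Z'\beta$. Assume the following, uniformly in $n$. The vector $\beta_0$ is bounded and $Z_0$ has bounded moments of every order. For expectiles the same holds for $Y_0$. For quantiles, $Y_0$ has a bounded conditional density given $Z_0$. The function $M(\beta)=E[Z_0V(Z_0'\beta,Y_0)]$ vanishes at $\beta_0$. Its Jacobian $Q(\beta)$ is Lipschitz near $\beta_0$, and the eigenvalues of $Q(\beta_0)$ are at least $1/C$.

Then Assumption \ref{a3} holds for every $c_0\in(0,1/4)$, with $\psi(W)=-Q(\beta_0)^{-1}ZV(Z'\beta_0,Y)$.
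\end{proposition}

\subsection{Nested regressions}

Let $\mathcal P=\{(1,2)\}$ and $\Theta=\R$, and let the law be fixed. Consider two linear regressions with intercepts that have the same non-constant population forecast $X^0_t$. After an affine change of the regressors,
\[
Z_t=(1,X_t^0,\xi_t')',\qquad x_k(Z,\beta)=Z'\beta^{(k)},\qquad Z'\beta_0^{(1)}=Z'\beta_0^{(2)}=X^0 .
\]
Split $\psi=(\psi^{(1)},\psi^{(2)})$ in the same way as $\beta$, and put $V_t=V(X_t^0,Y_t)$. Let $\omega(\theta,\xi)$ be the conditional density of $X^0_0$ at $\theta$ given $\xi_0=\xi$, multiplied by $E[V_0^2\mid X^0_0=\theta,\xi_0=\xi]$. Define
\[
\lambda(\theta,h)=E\big[\omega(\theta,\xi_0)\,|(1,\theta,\xi_0')h|\big].
\]

\begin{assumption}\label{a4}
(i) $E[V_t\mid Z_t,W_{t-1},W_{t-2},\dots]=0$. For quantiles, $Y_0$ has a bounded conditional density given $Z_0$.
(ii) The function $\omega$ exists, is continuous in $\theta$, and satisfies $(1+\theta^2)\omega(\theta,\xi)\le C(1+|\xi|)^C$.
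(iii) $E[V_0^2Z_0Z_0']$ is positive definite, and the long-run covariance $\Omega$ of $\psi^{(1)}-\psi^{(2)}$ is not zero.
(iv) The endpoints of $n^{-1}J_{\lceil nu\rceil}$ converge uniformly in $u$ to $a_1(u)<a_2(u)$.
\end{assumption}

Part (i) says that the common forecast is correctly specified. An example is a stationary Gaussian first-order autoregression with non-zero slope, to which the competitor adds further lags. Let $B$ be a two-sided Brownian motion with covariance $\Omega$, and put
\[
h(u)=\frac{B(a_2(u))-B(a_1(u))}{a_2(u)-a_1(u)} .
\]

\begin{theorem}\label{t3}
In this setting, under Assumptions \ref{a1} to \ref{a4},
\[
\frac{n^{1/4}}{\sqrt{\log n}}\,\hat S\ \Rightarrow\ \Big(\sup_{\theta\in\R}\int_0^1\lambda(\theta,h(u))\,du\Big)^{1/2}.
\]
The limit is almost surely positive and finite. With $\gamma$ and $\ell$ as in Theorem \ref{t2}, $P(\hat S>\hat c)\to\gamma$.
\end{theorem}

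\section{Conclusions}

The test of Yen and Yen can be applied without change to forecasts from estimated models, including nested ones. It then gives simultaneous inference on the risk differences of the issued forecasts. For correctly specified nested regressions it is also an asymptotically exact test of the population null.

Some cases remain open. Under misspecification $\bar D-D(\beta_0)$ need not be negligible, so Theorem \ref{t2} does not by itself give a test about $D(\beta_0)$. The density condition excludes a constant population benchmark, such as the historical mean on a growing window. We have not optimized the exponent $c$, nor the mixing and moment conditions of Theorems \ref{t1} to \ref{t3}.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Barendse, S. and A. J. Patton (2022). Comparing predictive accuracy in the presence of a loss function shape parameter. \emph{J. Bus. Econom. Statist.} 40.

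Bayle, P., A. Bayle, L. Janson and L. Mackey (2020). Cross-validation confidence intervals for test error. \emph{NeurIPS} 33.

Belloni, A. and R. I. Oliveira (2018). A high dimensional central limit theorem for martingales, with applications to context tree models. arXiv:1809.02741.

Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.} 10.

Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.

Chernozhukov, V., D. Chetverikov and K. Kato (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Clark, T. E. and M. W. McCracken (2001). Tests of equal forecast accuracy and encompassing for nested models. \emph{J. Econometrics} 105.

Dedecker, J., M. Kroll, F. Merlev\`ede and M. Wendler (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

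Diebold, F. X. and R. S. Mariano (1995). Comparing predictive accuracy. \emph{J. Bus. Econom. Statist.} 13.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Preserving statistical validity in adaptive data analysis. \emph{Proc. STOC}.

Ehm, W., T. Gneiting, A. Jordan and F. Kr\"uger (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. \emph{J. R. Stat. Soc. B} 78.

Ehm, W. and F. Kr\"uger (2018). Forecast dominance testing via sign randomization. \emph{Electron. J. Stat.} 12.

Freedman, D. A. (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

Jin, S., V. Corradi and N. R. Swanson (2017). Robust forecast comparison. \emph{Econometric Theory} 33.

Kiefer, J. (1970). Deviations between the sample quantile process and the sample df. In \emph{Nonparametric Techniques in Statistical Inference}, Cambridge University Press.

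Koike, Y. (2019). Mixed-normal limit theorems for multiple Skorohod integrals in high-dimensions, with application to realized covariance. \emph{Electron. J. Stat.} 13.

Linton, O., E. Maasoumi and Y.-J. Whang (2005). Consistent testing for stochastic dominance under general sampling schemes. \emph{Rev. Econ. Stud.} 72.

McCracken, M. W. (2000). Robust out-of-sample inference. \emph{J. Econometrics} 99.

McCracken, M. W. (2007). Asymptotics for out of sample tests of Granger causality. \emph{J. Econometrics} 140.

Patton, A. J. (2020). Comparing possibly misspecified forecasts. \emph{J. Bus. Econom. Statist.} 38.

Pitarakis, J.-Y. (2020). A novel approach to predictive accuracy testing in nested environments. arXiv:2008.08387.

Pohle, M.-O., T. Zahn and S. Lerch (2026). Uncertainty quantification in forecast comparisons. arXiv:2605.03997.

Politis, D. N. and J. P. Romano (1994). The stationary bootstrap. \emph{J. Amer. Statist. Assoc.} 89.

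Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

West, K. D. (1996). Asymptotic inference about predictive ability. \emph{Econometrica} 64.

Yen, Y.-M. and T.-J. Yen (2021). Testing forecast accuracy of expectiles and quantiles with the extremal consistent loss functions. \emph{Int. J. Forecasting} 37. Numbering as in arXiv:1707.02048.
\par}

\section{Appendix: lemmas and proofs}

\subsection{Notation and a concentration inequality}

Constants $c,C$ may change from line to line, and $n$ is large. A quantity is \emph{negligible} if it is $O(n^{-p})$ for every $p$. Put
\[
U_t=1+G(Z_t)+\sum_k|x_k(Z_t,\beta_0)|+|\psi(W_t)|,
\]
with $|Y_t|$ added for expectiles. For each fixed $\epsilon>0$, both $\alpha_W(\lceil n^\epsilon\rceil)$ and $P(U_0>n^\epsilon)$ are negligible. Letting $\epsilon$ decrease slowly, we obtain integers $q=n^{o(1)}$ with $q/\log n\to\infty$ such that $\alpha_W(q)$ and $P(U_0>q)$ are negligible.

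We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le q^CB$ outside an event of negligible probability, uniformly in the indices. Such bounds survive maxima over polynomially many indices. They may be used inside expectations, up to a negligible error, because the variables concerned have moments of polynomial order. Let $\mathcal E$ be the event \eqref{est}. Bounds that involve $\hat\beta_t$ are asserted on $\mathcal E$ only.

We use two standard inequalities. If $A$ and $B$ depend on observations at least $m$ rounds apart, with $A$ in the past, then
\begin{equation}\label{dav}
|\Cov(A,B)|\le C\alpha_W(m)^{1-2/p}\|A\|_p\|B\|_p,\qquad 2<p\le\infty
\end{equation}
(Davydov's inequality; Rio, 2017, Chapter 1). A martingale starting at zero with increments bounded by $A$ satisfies
\[
P(|M|\ge x,\ \langle M\rangle\le\sigma^2)\le2\exp\{-x^2/(2\sigma^2+2Ax)\}
\]
(Freedman, 1975).

Let $\mathcal G_t$ be generated by $(W_u)_{u\le t}$ and by auxiliary variables, introduced below, that are independent of the data. We write $P\phi$ for the mean of a function $\phi$ under the stationary law, with $\phi$ held fixed.

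\begin{lemma}\label{l1}
Let $0\le m\le q$. Let $\mathcal F$ be a family of at most $n^C$ functions with $|\phi(W_t,W_{t+m})|\le CU_t^2U_{t+m}^2$ and $P|\phi|\le\rho$. For $t$ in a non-random subset of $[-Cn,Cn]$, let $\phi_t\in\mathcal F$ and $w_t\in[-1,1]$ be $\mathcal G_{t-q}$-measurable. For non-random $A$, on the event $\sum_t|w_t|\le A$,
\[
\sum_tw_t\big(\phi_t(W_t,W_{t+m})-P\phi_t\big)\prec1+\sqrt{A\rho}.
\]
\end{lemma}

\begin{proof}
Multiplying the functions by $1\{U_t\vee U_{t+m}\le q\}$ has a negligible effect, so assume $|\phi|\le Cq^4$. By \eqref{dav} with $p=\infty$, the quantity $E|E[\phi(W_t,W_{t+m})\mid\mathcal G_{t-q}]-P\phi|$ is negligible. The same holds for $|\phi|$. By Markov's inequality and a union bound, all these conditional means are within $n^{-2}$ of the stationary means, outside an event of negligible probability.

Split the times into residue classes modulo $2q$. In each class the terms, centered at their conditional means given $\mathcal G_{t-q}$, are martingale differences bounded by $Cq^4$. On the events above their predictable variance is at most $Cq^4(1+A\rho)$. Freedman's inequality and $q/\log n\to\infty$ finish the proof.
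\end{proof}

By Lemma \ref{l1} and \eqref{est}, we may work on the event that all $\hat\beta_t$ lie in the ball $\mathbb B$ of radius $r_0=q^Cn^{-1/2}$ around $\beta_0$. Fix an $n^{-1}$-net of $\mathbb B$ of polynomial size that contains $\beta_0$.

For $\beta\in\mathbb B$ we have $|f_j(W,\beta)|\le CU1\{|\theta|\le CU\}$. Let $j=(k,l,\theta)$, $j'=(k,l,\theta')$ and $\beta,\beta'\in\mathbb B$, with $|\theta-\theta'|+|\beta-\beta'|\le r\le1$. The product form of $f_j$ gives
\begin{equation}\label{br}
|f_j(W,\beta)-f_{j'}(W,\beta')|\le e_{\theta,\beta,r}(W):=CU\Big(r+1\{|Y-\theta|\le r\}+\sum_k1\{|x_k(Z,\beta)-\theta|\le Ur\}\Big).
\end{equation}
The density bounds give $Pe_{\theta,\beta,r}\prec r$ for $r\ge1/n$. Comparison with $\beta_0$ then gives $P|f_j(\cdot,\beta)|\prec\delta$.

Let $\phi,\phi'$ be functions of one observation, bounded by $CU$. By \eqref{dav}, lags $|m|\ge q$ contribute negligibly to their long-run covariance. Truncating at $U\le q$ for the other lags, we get
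\begin{equation}\label{lr}
\sum_m|\Cov(\phi(W_0),\phi'(W_m))|\prec P|\phi|+1/n .
\end{equation}
Hence, on $\mathbb B$, $\Gamma_{jj'}(\beta)\prec\delta$ and $\Gamma_{jj'}(\beta)-\Gamma_{jj'}(\beta')\prec|\beta-\beta'|+1/n$.

Divide $\R$ into two half-lines beyond $\pm n^{32}$ and intervals of length $n^{-32}$. Choose a point of $\Theta$ in each cell that meets $\Theta$. This gives a grid $\mathcal I_0\subseteq\mathcal I$ of polynomial size and a projection $\pi:\mathcal I\to\mathcal I_0$.

For all $r\le1$ we have $P(|x_k(Z,\beta)-\theta|\le Ur)\le C\sqrt r$, so $\|e_{\theta,\beta,r}\|_4\le Cr^{1/16}$. Also $\|f_j\|_4\le C/(1+|\theta|)$. By \eqref{dav}, the canonical metric of $g$ has covering numbers at most $C\epsilon^{-C}$, and each cell has diameter at most $Cn^{-2}$. Dudley's entropy bound and Gaussian concentration give
\begin{equation}\label{gg}
\sup_j|g_j-g_{\pi j}|\prec1/n .
\end{equation}

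\subsection{Freezing the estimates}

Put
\[
N=n\delta\ge\sqrt n,\qquad \eta=\min\{c_0,\,1/(16d+32)\},\qquad H=\lceil n^\eta\rceil,\qquad\varepsilon=H^{-1/9}.
\]
Divide $\{1,\dots,n\}$ into consecutive intervals $T_1^+,\dots,T_H^+$ whose lengths differ by at most one. Let $T_b$ be $T_b^+$ without its first $q$ points. With $f_j^\circ(W,\beta)=f_j(W,\beta)-D_j(\beta)$, define
\[
B_b=n^{-1/2}\sum_{t\in T_b}\psi(W_t),\qquad \Delta_{bj}(\beta)=N^{-1/2}\sum_{t\in T_b}f_j^\circ(W_t,\beta).
\]
By Lemma \ref{l1}, both are $O_\prec(H^{-1/2})$ for $j\in\mathcal I_0$ and $\beta$ in the net. Put $\Xi_0=(W_u)_{u\le0}$. We define $\Xi_1,\dots,\Xi_H$ and frozen estimates $\tilde\beta_b$ in two cases.

\emph{Case 1: $\delta\le n^{-1/4}$.} Let $\zeta_1,\dots,\zeta_H$ be independent and uniform on $[0,1]^d$, and independent of the data. Round each coordinate at random:
\[
\Xi_b=H^{-2}\lfloor H^2B_b+\zeta_b\rfloor .
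\]
Then $|\Xi_b-B_b|_\infty\le H^{-2}$. For $y\in H^{-2}\mathbb Z^d$,
\[
P(\Xi_b=y\mid\text{data})=\chi_y(B_b),\qquad \chi_y(x)=\prod_{i=1}^d(1-H^2|x_i-y_i|)_+ .
\]
Let $J$ be the window of the first round of $T_b^+$. Let $\tilde\beta_b$ be a net point nearest to
\[
\beta_0+\frac1{|J|}\Big(\sum_{u\in J,\,u\le0}\psi(W_u)+\sqrt n\sum_{b':\,T_{b'}\subset J}\Xi_{b'}\Big).
\]

\emph{Case 2: $\delta>n^{-1/4}$.} Put $\Xi_b=0$ and $\tilde\beta_b=\beta_0$. The only value of $y$ is $0$, and $\chi_0\equiv1$.

In both cases $\tilde\beta_b$ is a function of $\Xi_0,\dots,\Xi_{b-1}$, so it is $\mathcal G_{t-q}$-measurable for $t\in T_b$. Write
\[
\Xi=(\Xi_0,\dots,\Xi_H),\qquad \Delta_b=(\Delta_{bj}(\tilde\beta_b))_{j\in\mathcal I_0},\qquad \tilde\Gamma=\frac1H\sum_b\Gamma(\tilde\beta_b).
\]

\begin{lemma}\label{l2}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\max_b\max_{t\in T_b^+}|\hat\beta_t-\tilde\beta_b|\prec\delta H^{-1/2}$ and $\sup_{j,j'}|\bar\Gamma_{jj'}-\tilde\Gamma_{\pi j,\pi j'}|\prec\delta H^{-1/2}$.
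\item[(b)] $\sup_j\sum_t|\hat f_{tj}-\hat f_{t,\pi j}|\prec n^{1/4-c_0}$.
\item[(c)] $\sup_j|\delta^{-1/2}v_j-\sum_b\Delta_{b,\pi j}|\prec H^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In Case 2 the first bound follows from $r_0\prec\delta n^{-1/4}$. In Case 1 compare $\tilde\beta_b$ with the linear term in \eqref{est}. Incomplete blocks and the movement of the window involve a bounded number of intervals of length $O(n/H)$. By Lemma \ref{l1} they contribute $O_\prec((nH)^{-1/2})$. Rounding and the change in $|J|^{-1}$ contribute $O_\prec(n^{-1/2}/H)$. The deleted points contribute $O_\prec(H/n)$, and the remainder in \eqref{est} is at most $n^{-1/2-c_0}$. Each term is $O_\prec(\delta H^{-1/2})$. Since $\hat\beta_t\in\mathbb B$, passing to the net at most doubles the error and adds $1/n$. The second bound follows from \eqref{br} and \eqref{lr}.

(b) On the two half-lines, $f_j$ vanishes when $U\le q$ and has negligible absolute mean. The rounds $t\le q$ contribute $O_\prec(1)$. For $t>q$, let $\beta_t^-$ be a net point nearest to $\hat\beta_{t-q}$, and put $r_1=3qn^{-3/4-c_0}$. Let $j$ lie in a bounded cell with grid point $\theta$. By \eqref{est} and \eqref{br},
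\[
|\hat f_{tj}-f_{\pi j}(W_t,\beta_t^-)|\le e_{\theta,\beta_t^-,r_1}(W_t),\qquad |D_j(\hat\beta_t)-D_{\pi j}(\beta_t^-)|\prec r_1 .
\]
As $\beta_t^-$ is $\mathcal G_{t-q}$-measurable, Lemma \ref{l1} gives $\sum_te_{\theta,\beta_t^-,r_1}(W_t)\prec nr_1\prec n^{1/4-c_0}$. Apply this to $j$ and to $\pi j$.

(c) The proof of (b) shows that
\[
\sqrt n\,v_j=\sum_b\sum_{t\in T_b}f^\circ_{\pi j}(W_t,\beta_t^-)+O_\prec(n^{1/4-c_0}+H).
\]
By (a) and \eqref{est}, $|\beta_t^--\tilde\beta_b|\le r_2:=q^C\delta H^{-1/2}$ for $t\in T_b$. Put $\phi_t=f_{\pi j}(\cdot,\beta_t^-)-f_{\pi j}(\cdot,\tilde\beta_b)$ when this inequality holds, and $\phi_t=0$ otherwise. Then $\phi_t$ is $\mathcal G_{t-q}$-measurable and $P|\phi_t|\prec r_2$. By Lemma \ref{l1}, replacing $\beta_t^-$ by $\tilde\beta_b$ costs $O_\prec(\sqrt NH^{-1/4})$. Divide by $\sqrt N\ge n^{1/4}$.
\end{proof}

\subsection{The conditional Gaussian approximation}

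\begin{lemma}\label{l3}
For all $b$ and $y$, all $j,j'\in\mathcal I_0$ and all $\beta$ in the net,
\[
\big|E[\chi_y(B_b)\Delta_{bj}(\beta)]\big|+\Big|E\Big[\chi_y(B_b)\Big(\Delta_{bj}(\beta)\Delta_{bj'}(\beta)-\frac{\Gamma_{jj'}(\beta)}{H\delta}\Big)\Big]\Big|\prec H^2n^{-1/8}.
\]
\end{lemma}

\begin{proof}
Drop $b$, $y$ and $\beta$ from the notation. For $t\in T_b$, let $B^{(t)}$ and $\Delta_{j'}^{(t)}$ be the sums without the rounds $u$ with $|u-t|<q$.

The triangular function is a characteristic function. Hence $\chi(x)=\int e^{i\tau'(x-y)}\nu(d\tau)$ for a probability measure $\nu$. It follows that $\chi(B^{(t)})$ and $\Delta_{j'}^{(t)}\chi(B^{(t)})$ are mixtures of sums of at most two products $A^-A^+$. Here $A^-$ depends on the rounds up to $t-q$, $A^+$ depends on the rounds from $t+q$ on, and both have moments of polynomial order uniformly in $\tau$. Two applications of \eqref{dav} and $Ef_j^\circ(W_t)=0$ show that
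\begin{equation}\label{neg}
E[f_j^\circ(W_t)\chi(B^{(t)})]\quad\text{and}\quad E[f_j^\circ(W_t)\Delta_{j'}^{(t)}\chi(B^{(t)})]\quad\text{are negligible.}
\end{equation}

In Case 1, $\chi(B)-\chi(B^{(t)})\prec H^2n^{-1/2}$. Since $\Delta_{j'}^{(t)}\prec1$ and $P|f_j^\circ|\prec\delta$,
\begin{equation}\label{rare}
N^{-1/2}\sum_{t\in T_b}E\Big[|f_j^\circ(W_t)|\,(1+|\Delta_{j'}^{(t)}|)\,|\chi(B)-\chi(B^{(t)})|\Big]\prec H^2\sqrt\delta\le H^2n^{-1/8}.
\end{equation}
In Case 2 the left side is zero. Now \eqref{neg} and \eqref{rare} bound the first term of the lemma. For the second, write
\[
\Delta_{j'}\chi(B)=\Delta_{j'}^{(t)}\chi(B^{(t)})+\Delta_{j'}^{(t)}\big(\chi(B)-\chi(B^{(t)})\big)+(\Delta_{j'}-\Delta_{j'}^{(t)})\chi(B).
\]
Multiply by $N^{-1/2}f_j^\circ(W_t)$ and sum over $t$. The first two parts are covered by \eqref{neg} and \eqref{rare}. The third is $\chi(B)$ times
\[
\frac1N\sum_{|m|<q}\ \sum_{t:\,t,t+m\in T_b}f_j^\circ(W_t)f_{j'}^\circ(W_{t+m})=\frac{\Gamma_{jj'}}{H\delta}+O_\prec(N^{-1/2}),
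\]
where we applied Lemma \ref{l1} to each lag and used $|T_b|=n/H+O(q)$.
\end{proof}

Call a function on $\R^{\mathcal I_0}$ a \emph{test function} if it is $C^3$ and bounded by one, and if for each of the orders $1$, $2$ and $3$ the absolute values of all its partial derivatives sum to at most one. We use two facts from Chernozhukov et al.\ (2013).

First, for every $z$ and $\mu$ there is a function $\varphi$ with
\begin{equation}\label{sm}
1\{\max_j(x_j+\mu_j)\le z\}\le\varphi(x)\le1\{\max_j(x_j+\mu_j)\le z+2H^{-1/8}\}
\end{equation}
such that $\varphi/(CH^{3/8}\log^2n)$ is a test function. It is a smooth step function composed with $\tau^{-1}\log\sum_je^{\tau(x_j+\mu_j)}$, where $\tau=H^{1/8}\log(2|\mathcal I_0|)$. An error $O_\prec(H^{-1/2})$ for test functions therefore gives an error $o(\varepsilon)$ in L\'evy distance for maxima.

Second, by Gaussian interpolation, the means of a test function under two centered Gaussian laws differ by at most the largest difference between entries of their covariances.

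Given the data and $\Xi$, let $\tilde g$ be a centered Gaussian vector on $\mathcal I_0$ with covariance $\tilde\Gamma/\delta$. This covariance is a function of $\Xi$.

\begin{lemma}\label{l4}
Let $\varphi(x;\Xi)$ be measurable, and a test function in $x$ for each value of $\Xi$. Then
\[
E\varphi\Big(\sum_b\Delta_b;\Xi\Big)-E\varphi(\tilde g;\Xi)\prec H^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Xi_1',\dots,\Xi_H'$ be independent of each other and of all else, with $\Xi'_b$ distributed as $\Xi_b$. Put $\varphi_H=\varphi$ and, going backwards,
\[
\varphi_{b-1}(x;y_0,\dots,y_{b-1})=E\varphi_b(x+\tilde g_{(b)};y_0,\dots,y_{b-1},\Xi_b').
\]
Here $\tilde g_{(b)}$ is independent of $\Xi_b'$ and centered Gaussian with covariance $\Gamma(\tilde\beta_b)/(H\delta)$, where $\tilde\beta_b$ is computed from $y_0,\dots,y_{b-1}$. Each $\varphi_b$ is a test function in $x$. With $A=\sum_{b'<b}\Delta_{b'}$, consider
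\begin{equation}\label{step}
E\varphi_b(A+\Delta_b;\Xi_0,\dots,\Xi_b)-E\varphi_{b-1}(A;\Xi_0,\dots,\Xi_{b-1}).
\end{equation}
Insert the definition of $\varphi_{b-1}$ and expand $\varphi_b$ around $A$ to second order in both terms. The maximum norms of $\Delta_b$ and $\tilde g_{(b)}$ are $O_\prec(H^{-1/2})$, so the remainders are $O_\prec(H^{-3/2})$.

Split the other terms according to the value $\beta$ of $\tilde\beta_b$ and the value $y$ of $\Xi_b$ or $\Xi_b'$. Values with $|y|_\infty>1$ contribute negligibly, and at most $CH^{2d}$ values remain. After integrating out $\zeta_b$, each term from the first expectation is the mean of a product of two factors. The first factor is $1\{\tilde\beta_b=\beta\}$ times $\varphi_b$, or one of its derivatives, at $(A;\Xi_0,\dots,\Xi_{b-1},y)$. The second factor is $\chi_y(B_b)$ times $1$, $\Delta_{bj}(\beta)$ or $\Delta_{bj}(\beta)\Delta_{bj'}(\beta)$.

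The two factors are separated by $q$ rounds, and there are polynomially many terms. By \eqref{dav} all the means factorize, with negligible total error. Since $E\chi_y(B_b)=P(\Xi_b'=y)$, the terms of order zero cancel. Lemma \ref{l3} and the bounds on the sums of derivatives show that the terms of orders one and two differ by $O_\prec(H^{2d+2}n^{-1/8})=O_\prec(H^{-2})$. Summing \eqref{step} over $b$ gives
\begin{equation}\label{tel}
E\varphi\Big(\sum_b\Delta_b;\Xi\Big)-E\bar\varphi(\Xi_0,\Xi_1',\dots,\Xi_H')\prec H^{-1/2}.
\end{equation}
Here $\bar\varphi(y)$ is the mean of $\varphi(\cdot;y)$ under the centered Gaussian law whose covariance $\tilde\Gamma/\delta$ is computed from $y=(y_0,\dots,y_H)$. Apply \eqref{tel} again with $\bar\varphi$, which does not depend on $x$, in place of $\varphi$. Since $E\bar\varphi(\Xi)=E\varphi(\tilde g;\Xi)$, subtracting the two bounds proves the lemma.
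\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For $j\in\mathcal I_0$ put $\tilde\mu_j=\delta^{-1/2}\sup\{\mu_{j'}:\pi j'=j\}$. Let
\[
A=\delta^{-1/2}\sup_j(v_j+\mu_j),\qquad \tilde A=\max_j(\tilde g_j+\tilde\mu_j).
\]
Lemma \ref{l4} requires no smoothness in $\Xi$, so the threshold in \eqref{sm} may be any measurable function $z=z(\Xi)$. Together with Lemma \ref{l2}(c) and $P(\mathcal E^c)=o(\varepsilon)$, this gives
\begin{equation}\label{key}
P(\tilde A\le z-\varepsilon)-\varepsilon\le P(A\le z)\le P(\tilde A\le z+\varepsilon)+\varepsilon .
\end{equation}
In particular $d_L(A,\tilde A)\le\varepsilon$. Given the data and $\Xi$, the covariances of $\tilde g$ and $\delta^{-1/2}g$ on the grid differ by $O_\prec(H^{-1/2})$, by Lemma \ref{l2}(a). Gaussian interpolation, \eqref{sm} and \eqref{gg} give $d_L(\tilde A,\delta^{-1/2}\sup_j(g_j+\mu_j))\le\varepsilon$.
\end{proof}

\subsection{The bootstrap}

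Let $F(x)=P(\max_j\tilde g_j\le x\mid\Xi)$.

\begin{lemma}\label{l5}
With probability at least $1-\varepsilon$, the bootstrap law of $\delta^{-1/2}\sup_jv_j^*$ is at L\'evy distance less than $\varepsilon$ from $F$.
\end{lemma}

\begin{proof}
Condition on the segment lengths $L_1,L_2,\dots$, which sum to $n$. Outside an event of negligible probability there are at most $2n/\ell$ segments, each of length at most $q\ell$. The number of times a given index is drawn is a sum of independent Bernoulli variables with total mean one, hence $O_\prec(1)$. By Lemma \ref{l2}(b), restricting $j$ to $\mathcal I_0$ changes $\delta^{-1/2}\sup_jv_j^*$ by $O_\prec(n^{-c_0})$.

\emph{Step 1: the covariance.} Given the data and the lengths, the segments contribute independent centered vectors to $v^*$. With indices read modulo $n$, the covariance of $v^*$ is
\begin{equation}\label{bc}
\sum_{|m|<q\ell}\frac{\sum_i(L_i-|m|)_+}{n}\,\hat\gamma_{jj'}(m),\qquad
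\hat\gamma_{jj'}(m)=\frac1n\sum_{t=1}^n\hat f_{tj}\hat f_{t+m,j'}-\hat D_j\hat D_{j'} .
\end{equation}
By \eqref{br},
\begin{equation}\label{env}
|\hat f_{tj}-f_j(W_t,\beta_0)|\le e_{\theta,\beta_0,r_0}(W_t),\qquad Pe_{\theta,\beta_0,r_0}\prec n^{-1/2}.
\end{equation}
By Lemma \ref{l1}, $\hat D_j$ and $D_j(\tilde\beta_b)$ are therefore within $O_\prec(n^{-1/2})$ of $D_j(\beta_0)$. All three are $O_\prec(\delta)$.

Let $|m|\le q$. Discard the $O(Hq)$ terms for which $t$ and $t+m$ are not in a common $T_b$. In the others replace the estimates by $\tilde\beta_b$. By Lemma \ref{l2}(a), \eqref{br} and Lemma \ref{l1}, this changes $\hat\gamma_{jj'}(m)$ by $O_\prec(\delta H^{-1/2})$. Applying Lemma \ref{l1} to the products, we obtain
\[
\hat\gamma_{jj'}(m)=\frac1H\sum_b\Cov\big(f_j(W_0,\beta),f_{j'}(W_m,\beta)\big)\Big|_{\beta=\tilde\beta_b}+O_\prec(\delta H^{-1/2}).
\]

Now let $q<m<q\ell$; negative lags are symmetric. Let $\phi,\phi'$ be bounded by $CU$, with $P|\phi|\prec\rho$, $P|\phi'|\prec\rho'$ and $\rho,\rho'\in[n^{-1/2},2]$. We claim that
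\begin{equation}\label{prod}
\frac1n\sum_{t=1}^n\phi(W_t)\phi'(W_{t+m})=P\phi\,P\phi'+O_\prec\big(\sqrt{\rho\rho'/n}\big),
\end{equation}
again with indices modulo $n$. For $t\le n-m$ write the summand minus $P\phi\,P\phi'$ as
\[
\phi(W_t)\big(\phi'(W_{t+m})-P\phi'\big)+P\phi'\,\big(\phi(W_t)-P\phi\big).
\]
In the first part use $\phi(W_t)1\{U_t\le q\}/(Cq)$ as the weight in Lemma \ref{l1}. The absolute weights sum to $O_\prec(n\rho)$, so this part sums to $O_\prec(\sqrt{n\rho\rho'})$. The second part sums to $O_\prec(\rho'\sqrt{n\rho})$. For $t>n-m$ the two rounds are $n-m>q$ apart, and we exchange the roles of $\phi$ and $\phi'$. This proves \eqref{prod}.

Apply \eqref{prod} to the functions $f_j(\cdot,\beta_0)$, their absolute values and the bounds in \eqref{env}. It gives $\hat\gamma_{jj'}(m)\prec\delta n^{-1/2}$. The long lags thus contribute $O_\prec(\ell\delta n^{-1/2})=O_\prec(\delta n^{-c_0})$ to \eqref{bc}. The weights of the short lags are $1-O(q/\ell)$. Hence the covariance of $\delta^{-1/2}v^*$ is $\tilde\Gamma/\delta+O_\prec(H^{-1/2})$. The same bounds show that segment $i$ contributes variance $O_\prec(L_i/n)$ to each coordinate.

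\emph{Step 2: normal approximation.} By \eqref{env} and Lemma \ref{l1}, the sum of $\hat f_{tj}-\hat D_j$ over any circular interval of length at most $q\ell$ is $O_\prec(1+\sqrt{\ell\delta})$. Each segment therefore contributes $O_\prec(n^{-1/4})$ to $\delta^{-1/2}v^*$ in the maximum norm.

Group the segments into at most $H$ batches of total length at most $2n/H$ each. By Freedman's inequality, the contribution of a batch has maximum norm $O_\prec(H^{-1/2})$. So does a Gaussian vector with the same covariance. Replace the independent batches one at a time by these Gaussian vectors. The first two moments agree, so the mean of a test function changes by $O_\prec(H\cdot H^{-3/2})$ in total. Step 1, Gaussian interpolation and \eqref{sm} give a L\'evy distance $o(\varepsilon)$ from $F$. Finally, average over the lengths.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\sigma^2=\max_j\tilde\Gamma_{jj}/\delta$, and let $z_u$ be the $u$-quantile of $F$. Both are functions of $\Xi$. By Lemma \ref{l5}, with probability at least $1-\varepsilon$,
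\begin{equation}\label{sand}
z_{1-\gamma-2\varepsilon}-\varepsilon\le\hat c/\sqrt\delta\le z_{1-\gamma+\varepsilon}+\varepsilon .
\end{equation}

Suppose $\sigma\ge\sqrt\varepsilon$. Fix $x_0>0$ with $\Phi(2x_0)<1-\gamma$, where $\Phi$ is the standard normal distribution function. Since $F(x)\le\Phi(x/\sigma)$, both quantiles in \eqref{sand} are at least $2x_0\sigma$. The function $F$ is continuous on $(0,\infty)$, so $F(z_u)=u$ at both.

Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that the maximum of $p$ centered jointly Gaussian variables, with standard deviations at least $\tau$, falls in an interval of length $r$ with probability at most $Cr\sqrt{\log(2p)}/\tau$. Take $\tau=c\sigma/\sqrt{\log n}$ with $c$ small. The coordinates of $\tilde g$ with smaller standard deviation all stay below $x_0\sigma$ with conditional probability at least $1-1/n$. Hence
\[
F(x+r)-F(x)\le Cr\sigma^{-1}\log n+1/n\qquad(x\ge x_0\sigma,\ r>0).
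\]
It follows that $F(z_{1-\gamma-2\varepsilon}-3\varepsilon)$ and $F(z_{1-\gamma+\varepsilon}+3\varepsilon)$ are within $C\sqrt\varepsilon\log n$ of $1-\gamma$. Apply \eqref{key} with $\mu=0$ and the two random thresholds in \eqref{sand}. We obtain
\begin{equation}\label{fin}
\big|P(\sup_jv_j\le\hat c)-(1-\gamma)\big|\le C\sqrt\varepsilon\log n+P(\sigma^2<\varepsilon).
\end{equation}
This used shifts of $2\varepsilon$ only. So \eqref{fin} also holds if $\sup_jv_j$ is replaced by a variable that is within $\varepsilon\sqrt\delta$ of it with probability at least $1-\varepsilon$.

By Lemma \ref{l2}(a), $P(\sigma^2<\varepsilon)\le P(\sup_j\bar\Gamma_{jj}<2\varepsilon\delta)+\varepsilon$. This proves \eqref{cover} for any $c<\eta/18$.

If $\sup_j\bar D_j\le0$, then $\hat S\le\sup_jv_j$, which gives part 1. Lemmas \ref{l1} and \ref{l2}(c) give $\sup_j|v_j|\prec\sqrt\delta$. Since $\sigma\prec1$, \eqref{sand} gives $\hat c\le q^C\sqrt\delta$. Part 2 follows because $q=n^{o(1)}$.
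\end{proof}

\subsection{Nested regressions}

\begin{proof}[Proof of Theorem \ref{t3}]
Here $\delta=n^{-1/2}$, and we index by $\theta$. Let $\check f_\theta$ be $f_\theta$ with $V(\theta,Y)$ replaced by $V(X^0,Y)$. For $\beta\in\mathbb B$, both functions vanish unless $|\theta-X^0|\le Ur_0$. On that event they differ by at most $Ur_0$ for expectiles. For quantiles they differ only if $|Y-X^0|\le Ur_0$. Hence $P|f_\theta-\check f_\theta|\prec1/n$.

For fixed $\beta$, the variables $\check f_\theta(W_t,\beta)$ are martingale differences by Assumption \ref{a4}(i). With \eqref{lr} this gives
\begin{equation}\label{md}
\sup_\theta|\bar D_\theta|\prec1/n,\qquad \Gamma_{\theta\theta'}(\beta)=P(\check f_\theta\check f_{\theta'})+O_\prec(1/n).
\end{equation}
In particular $\hat S-\sup_\theta v_\theta\prec n^{-1/4}\sqrt\delta$.

\emph{The variance.} Let $\beta^{(k)}=\beta_0^{(k)}+h_k/\sqrt n$ with $h_1,h_2$ bounded, and let $h_{k2}$ be the coefficient of $X^0$ in $h_k$. Given $\xi$, the point $\theta$ separates the forecasts when $X^0$ lies between the two points
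\[
\theta-\frac{(1,\theta,\xi')h_k}{\sqrt n+h_{k2}},\qquad k=1,2 .
\]
Thus $\sqrt nP\check f_\theta^2$ is the mean over $\xi$ of $\sqrt n$ times the integral of $\omega(\cdot,\xi)$ between these points. By Assumption \ref{a4}(ii), this quantity is at most $C(1+|\xi|)^C/(1+|\theta|)$ before averaging. Dominated convergence along convergent sequences of $(\theta,h_1,h_2)$ gives
\[
\sqrt nP\check f_\theta^2\to\lambda(\theta,h_1-h_2),
\]
uniformly in $\theta$ and in bounded $h_1,h_2$. The function $\lambda$ is continuous, is Lipschitz in $h$ uniformly in $\theta$, and is at most $C|h|/(1+|\theta|)$.

Put $\hat h_t=\sqrt n(\hat\beta_t^{(1)}-\hat\beta_t^{(2)})$. The partial sums of $\psi(W_t)$ obey Donsker's invariance principle, because $\psi$ has four moments and $\sum_m\alpha_W(m)^{1/2}<\infty$ (Rio, 2017, Chapter 4). By \eqref{est}, $\sqrt n\max_t|\hat\beta_t-\beta_0|=O_p(1)$ and $\hat h_{\lceil n\cdot\rceil}\Rightarrow h$. Consequently, uniformly in $\theta$,
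\[
\sqrt n\,\bar\Gamma_{\theta\theta}=\Lambda_n(\theta)+o_p(1),\qquad \Lambda_n(\theta)=\frac1n\sum_t\lambda(\theta,\hat h_t),
\]
and
\[
s_n^2:=\sup_\theta\Lambda_n(\theta)\ \Rightarrow\ \Lambda:=\sup_\theta\int_0^1\lambda(\theta,h(u))\,du<\infty .
\]
For $h\ne0$ we have $\int\lambda(\theta,h)\,d\theta=E[V_0^2|Z_0'h|]>0$. The path $h(\cdot)$ is continuous and $h(1)\ne0$ almost surely. Hence $\Lambda>0$ almost surely, and $R_n\to0$. By \eqref{md} and the remark after \eqref{fin}, $P(\hat S>\hat c)\to\gamma$.

\emph{The Gaussian supremum.} Fix a small $\epsilon>0$ and condition on the data. By \eqref{gg} it suffices to bound $n^{1/4}g$ from above on $\mathcal I_0$. Its variance is negligible for $|\theta|>Cq$. Cover $[-Cq,Cq]$ by $n^{1/2+\epsilon+o(1)}$ intervals of length $n^{-1/2-\epsilon}$. By \eqref{br} and \eqref{lr}, increments of $n^{1/4}g$ within an interval have variance $O_\prec(n^{-\epsilon})$. Their maximum over the grid is therefore $o_p(1)$. A union bound over one point per interval gives
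\[
n^{1/4}\sup_\theta g_\theta\le\big(s_n\sqrt{1+2\epsilon}+o_p(1)\big)\sqrt{\log n}.
\]

For the lower bound, restrict to an event of probability close to one on which $\max_t|\hat h_t|$ is bounded. There the functions $\Lambda_n$ are uniformly equicontinuous, so $\Lambda_n\ge s_n^2-\epsilon$ on an interval of fixed positive length. Choose $\lfloor cn^{1/2-\epsilon}\rfloor$ points in it, spaced $n^{-1/2+\epsilon}$ apart. For distinct such points, $\check f_\theta\check f_{\theta'}=0$ when $U\le q$. By \eqref{md}, the corresponding covariances of $n^{1/4}g$ are $O_\prec(n^{-1/2})$. The Sudakov--Fernique comparison with independent normal variables and Gaussian concentration give
\[
n^{1/4}\sup_\theta g_\theta\ge\Big(\sqrt{(s_n^2-\epsilon)_+(1-2\epsilon)}-o_p(1)\Big)\sqrt{\log n}.
\]
Thus $n^{1/4}(\log n)^{-1/2}\sup_\theta g_\theta-s_n\to0$ in probability. Theorem \ref{t1} with $\mu=0$ and \eqref{md} transfer the limit $\sqrt\Lambda$ to $\hat S$.
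\end{proof}

\subsection{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{p1}]
Put $\bar U=C(1+G(Z)+\max_k|Y-x_k(Z,\beta_0)|)$. Let $\phi_\theta(W)$, which may depend on $n$, have supremum norm and total variation in $\theta$ at most $\bar U$. Suppose $\sup_\theta P|\phi_\theta|=O(n^{-1/2})$. We first show that, for non-random intervals $T\subseteq\{1,\dots,n\}$,
\begin{equation}\label{small}
\sup_\theta\Big|\sum_{t\in T}(\phi_\theta(W_t)-P\phi_\theta)\Big|=o_p(\sqrt n).
\end{equation}

Let $A(\theta)$ be the variation of $\phi$ on $(-\infty,\theta]$. Divide $\R$ into $O(\sqrt n\log n)$ intervals, possibly single points, on each of which $EA(\theta)$ varies by at most $1/(\sqrt n\log n)$. It suffices to bound the centered sums of two functions per interval: $\phi_\theta$ at one point, and the oscillation of $A$ over the interval. These functions are bounded by $\bar U$ and have $L^1$ norm $O(n^{-1/2})$.

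Truncating them at $\bar U\le D_n=n^{1/(2s-2)}$ costs $o_p(\sqrt n)$, since $nE[\bar U1\{\bar U>D_n\}]=o(\sqrt n)$. By \eqref{dav} with $p$ slightly below $s$, and interpolation between $L^1$ and $L^s$, the sum of the absolute covariances of all pairs of summands is at most $\sigma_n^2=Cn^{1-c}$. Theorem 6.1 of Rio (2017) implies that each centered sum exceeds $4x$ in absolute value with probability at most
\[
4\exp\Big(-\frac{cx^2}{\sigma_n^2+xmD_n}\Big)+\frac{CnD_n\alpha_W(m)}{x},\qquad\text{for integers }m\ge1\text{ and }x\ge2mD_n .
\]
Take $x=\epsilon\sqrt n$ and $m=\lfloor n^{1/2-c'}/D_n\rfloor$ with $c'$ small. After the union bound the total probability is $o(1)+O(n^{1-a/2+ac'}D_n^{1+a}\log n)$. This tends to zero because $a(s-2)>2s-1$, which proves \eqref{small}.

Fix $r>0$. By (iii) there are a finite set of vectors $h$ and a partition of the rounds into a fixed number of intervals with the following property. With probability at least $1-r$, on each interval $\sqrt n(\hat\beta_t-\beta_0)$ stays within $r$ of one such $h$. Put $\beta=\beta_0+h/\sqrt n$. On that interval the loss of forecast $k$ at $\hat\beta_t$ differs from its loss at $\beta$ by at most
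\[
|V(\theta,Y)|\,1\{|x_k(Z,\beta)-\theta|<2rG(Z)/\sqrt n\}.
\]
By (ii) this function has mean at most $Cr/\sqrt n$. Apply \eqref{small} to it and to $L_\theta(x_k(Z,\beta),Y)-L_\theta(x_k(Z,\beta_0),Y)$, for each interval, each $h$ and each $k$. We obtain $\sup_j|v_j-v_j^0|\le Cr+o_p(1)$ on an event of probability at least $1-r$. Let $r\downarrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Here take $U=1+|Z|$, with $|Y|$ added for expectiles. The event $\mathcal E$ plays no role in this proof. For a window $J$, the vector $M_J(\beta)=\sum_{u\in J}Z_uV(Z_u'\beta,Y_u)$ is, up to a constant factor, a subgradient of the convex objective.

If $|\beta-\beta'|\le r$, a summand changes by at most $U^2r$ for expectiles and by at most $U1\{|Y-Z'\beta|\le Ur\}$ for quantiles. Both bounds have mean at most $Cr$. Apply Lemma \ref{l1} to the differences between points of an $n^{-1}$-net, and to these bounds with $r=1/n$. Uniformly over the windows and over $\beta,\beta'$ near $\beta_0$, we get
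\begin{equation}\label{loc}
M_J(\beta)-M_J(\beta')-|J|\big(M(\beta)-M(\beta')\big)\prec1+\sqrt{n|\beta-\beta'|}.
\end{equation}

Also $M_J(\beta_0)\prec\sqrt n$. So $(\beta-\beta_0)'M_J(\beta)>0$ on a sphere of radius $q^Cn^{-1/2}$, and convexity gives $\hat\beta_t-\beta_0\prec n^{-1/2}$. For expectiles $M_{J_t}(\hat\beta_t)=0$. For quantiles,
\[
|M_{J_t}(\hat\beta_t)|\le\sum_{u\in J_t}|Z_u|1\{Y_u=Z_u'\hat\beta_t\}\prec1,
\]
by the bound above with $r=1/n$. Now \eqref{loc} with $\beta'=\beta_0$ and the Lipschitz property of $Q$ give the expansion in \eqref{est}, with remainder $O_\prec(n^{-3/4})$.

Consecutive windows differ by at most two observations, so $M_{J_t}(\hat\beta_{t-1})\prec1$. With $x=n|\hat\beta_t-\hat\beta_{t-1}|$, \eqref{loc} yields $x\prec1+\sqrt x$. Hence $\hat\beta_t-\hat\beta_{t-1}\prec1/n$, and \eqref{est} holds for every $c_0<1/4$.
\end{proof}

\end{document}
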